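# When Is the Bias-Corrected CD Test Valid? Weak Factors and an Unknown Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesaran and Xie (2021) (PX) propose a bias-corrected CD test, CD\*, for error cross-sectional dependence in latent factor models. They derive its null distribution and local power when all factors are strong and their number is known, and conjecture that semi-strong factors can be allowed. This paper relaxes both restrictions without changing the statistic. The effect of the factors is controlled by an explicit index of the loadings, $\Delta_n$. The limit theory of PX holds if $\Delta_n=o(n^{1/4})$, and this rate is sharp. In particular, it holds when factor $j$ has $n^{\alpha_j}$ loadings of order one, for any $\alpha_j>0$. Under a regularity condition on the error variances it also holds for $\alpha_j=0$, and for any data-dependent number of principal components between the true number and $n^{1/2-\delta}$. The exponent $1/2$ is sharp as well. The bias that appears at the boundary is derived in closed form. If a single factor is restricted only by $\sum_i|\gamma_i|\asymp n^{\alpha}$, the test is valid for all such loadings if and only if $\alpha<1/4$ or $\alpha>3/4$.

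## 1 Introduction

Large panels are often modelled by a few latent factors and an idiosyncratic error. A natural diagnostic asks whether the errors left after extracting the factors are cross-sectionally independent. The usual tool is the CD test of Pesaran (2004), but Juodis and Reese (2022) show that it over-rejects when applied to such residuals.

Pesaran and Xie (2021) (PX) remove the bias analytically. Their Theorem 1 states that the corrected statistic, $CD^*$, is asymptotically $\mathcal N(0,1)$ under the null and $\mathcal N(\phi,1)$ under local network alternatives, when the numbers of units ($n$) and periods ($T$) grow at the same rate. It requires every factor to be strong and the number of factors to be known. PX report favourable simulations with weaker factors and with too many principal components (PCs). They leave the semi-strong case as a conjecture.

Related work deals with estimation. Bai and Ng (2023) develop inference for PCs when the eigenvalues of the Gram matrix of the loadings grow faster than $\sqrt n$. Onatski (2012) shows that PCs are inconsistent when these eigenvalues are bounded. Moon and Weidner (2015) give conditions under which redundant factors do not affect slope estimators.

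Closest in method are Liao, Tong, Wang and Xiu (2026). They use the local law of Knowles and Yin (2017) to study a fixed number of redundant PCs when the factor strengths diverge at a common rate. These results do not deliver the distribution of $CD^*$. The statistic is $\sqrt T$ times a quadratic form in the residuals, and with weak factors the squared error of the estimated loading space can be much larger than $T^{-1/2}$.

In this paper we establish three results.

First, the conclusions of Theorem 1 of PX hold under a condition on the loadings that permits any mixture of strong, semi-strong and weak factors. If the largest error variances are not isolated, the factors may be too weak to be estimated consistently. The number of PCs may then also be chosen by an arbitrary rule, and may grow almost as fast as $\sqrt n$, with no loss of local power.

Second, when the condition on the loadings just fails, $CD^*$ acquires a further bias, which we compute.

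Third, both rate conditions are sharp. This settles the conjecture of PX. It is true, for all strengths, when a factor is weak because it affects few units. It is false for strengths in $(1/2,3/4]$ if a factor may also be weak because its loadings are small.

Section 2 gives the model and the index of the loadings, and Section 3 recalls the test. Section 4 contains the main theorem. Section 5 derives the boundary bias and the sharpness results, and Section 6 concludes. The main proofs are in an appendix, and the lemmas they use are in a supplement.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\ell_1$ and maximum norms. A prime denotes transposition without conjugation. $\mathbf 1$ is a vector of ones, and $e_i$ is the $i$th unit vector. $C$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. We write $f_n\asymp g_n$ if $c\le f_n/g_n\le C$. All limits are taken as $n,T\to\infty$ with $n/T\to\kappa\in(0,\infty)$.

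## 2 The latent factor model

The model is that of PX. For $i=1,\dots,n$ and $t=1,\dots,T$,

$$
y_{it}=\gamma_i'f_t+u_{it},\qquad u_{it}=\sigma_i\Big(\varepsilon_{it}+\lambda_T\sum_{j=1}^n w_{ij}\varepsilon_{jt}\Big),\qquad \lambda_T=c_\lambda T^{-1/2}. \tag{1}
$$

Here $f_t$ is $m_0\times1$, with $m_0\geq1$ fixed. The null hypothesis is $c_\lambda=0$, and a fixed $c_\lambda\ne0$ gives a local alternative.

Write $F=(f_1,\dots,f_T)'$, $\Gamma=(\gamma_1,\dots,\gamma_n)'$, $W=(w_{ij})$, $\Sigma=\mathrm{diag}(\sigma_i^2)$ and $\varepsilon_{\circ t}=(\varepsilon_{1t},\dots,\varepsilon_{nt})'$. Let $s_1\ge\dots\ge s_{m_0}\ge0$ be the eigenvalues of $\Gamma'\Gamma$, with $s_0=\infty$ and $s_j=0$ for $j>m_0$. Define

$$
J=(I+\Gamma'\Gamma)^{-1}\Gamma',\qquad K=(k_{ij})=\Gamma J,\qquad a_n=\Sigma^{1/2}(I-K)\Sigma^{-1/2}\mathbf 1. \tag{2}
$$

**Assumption 1.** $T^{-1}F'F\to_p\Sigma_{ff}>0$. The loadings are non-random, may depend on $n$, and satisfy $\sup_i\|\gamma_i\|\le C$.

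**Assumption 2.** (a) The $\varepsilon_{it}$ are independent of each other and of $F$, with mean zero, unit variance and $\sup_{i,t}E|\varepsilon_{it}|^p\le C_p$ for every $p$. (b) $c\le\sigma_i^2\le C$. (c) $W$ has zero diagonal and bounded absolute row and column sums.

**Assumption 3.** $\liminf n^{-1}a_n'a_n>0$.

**Remark 1.** These assumptions place no lower bound on the loadings, and they are implied by those of PX. Under their normalization $n^{-1}\Gamma'\Gamma=I$, we have $k_{ij}=\gamma_i'\gamma_j/(n+1)$. The entries of $a_n$ then differ from their $a_{i,n}$ by $O(n^{-1})$, and Assumption 3 is their condition $1-\theta_n>0$.

The next assumption is needed only if some extracted PC does not correspond to a diverging $s_j$.

**Assumption 4.** For some fixed $\delta_0>0$ and all large $n$, with $\sigma_{\max}=\max_i\sigma_i$,

$$
\frac1T\sum_{i=1}^n\left(\frac{\sigma_i^2}{(1+\delta_0)\sigma_{\max}^2-\sigma_i^2}\right)^2\ge1 .
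$$

**Remark 2.** This is a form of the regular edge condition of El Karoui (2007). It holds if a positive fraction of the units have the largest variance. It also holds, almost surely, if the variances are independent draws from a density that is bounded below on a compact interval and vanishes outside it.

We now define the index that replaces the strong factor assumption. Call weights $\omega_1,\dots,\omega_n$ *admissible* if

$$
\omega_i\ge1,\qquad \sum_i\omega_i^2\le Cn,\qquad \sum_j|k_{ij}|\,\omega_j\le C\omega_i\quad\text{for all } i .
$$

For any choice of admissible weights, set

$$
\Delta_n=\sum_{i=1}^n\omega_i\,\big\|(I+\Gamma'\Gamma)^{-1}\gamma_i\big\|. \tag{3}
$$

Let $\gamma_{(j)}$ be column $j$ of $\Gamma$, and put $d_j=\|\gamma_{(j)}\|_1/(1+\|\gamma_{(j)}\|^2)$. We call the columns *non-collinear* if they are non-zero and the Gram matrix of the vectors $\gamma_{(j)}/\|\gamma_{(j)}\|$ has smallest eigenvalue at least $c$.

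**Proposition 1.**

*(a) Admissible weights always exist, and $\Delta_n\le C(n/s_{m_0})^{1/2}$.*

*(b) If $m_0=1$, the weights can be chosen so that $\Delta_n\le 2d_1$.*

*(c) Suppose that the columns are non-collinear and $\|\gamma_{(j)}\|_1\|\gamma_{(j)}\|_\infty\le C\|\gamma_{(j)}\|^2$ for each $j$. Then $\omega_i\equiv1$ is admissible, and $\Delta_n\le C\max_jd_j$.*

The proof is in Section A.1.

**Remark 3.** If factor $j$ loads on $k$ units with loadings of size $n^{-\beta}$, then $d_j\asymp\min(kn^{-\beta},n^{\beta})$. Loadings of order one thus give $d_j\asymp1$, whatever their number. The index is large only when there are many small loadings.

## 3 Principal component residuals and the CD\* test

Let $Y=(y_{it})$ be the $n\times T$ data matrix, and let $\hat m$ be the number of PCs extracted. Let $\hat V$ contain orthonormal eigenvectors for the $\hat m$ largest eigenvalues of $YY'$. The estimated loadings $\hat\gamma_i'$ are the rows of $\sqrt n\hat V$, and the residuals $\hat u_{it}$ are the entries of $(I-\hat V\hat V')Y$.

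With $\hat\sigma_i^2=T^{-1}\sum_t\hat u_{it}^2$, the CD statistic is

$$
CD=\sqrt{\frac{2T}{n(n-1)}}\sum_{i<j}\frac{T^{-1}\sum_t\hat u_{it}\hat u_{jt}}{\hat\sigma_i\hat\sigma_j}.
$$

The statistic of PX is

$$
CD^*=\frac{CD+\sqrt{T/2}\,\hat\theta}{1-\hat\theta},\qquad 1-\hat\theta=\frac1n\sum_i(1-\hat\sigma_i\hat\varphi'\hat\gamma_i)^2,\qquad \hat\varphi=\frac1n\sum_i\frac{\hat\gamma_i}{\hat\sigma_i}. \tag{4}
$$

## 4 The CD\* test with weak factors and an unknown number of factors

The limit theory is expressed through

$$
Z_{nT}=\frac1{\sqrt{2T}}\sum_{t=1}^T\left[\frac{(a_n'\varepsilon_{\circ t})^2}{a_n'a_n}-1\right],\qquad \phi_n=\sqrt2\,c_\lambda\frac{a_n'Wa_n}{a_n'a_n}.
$$

Neither depends on $\hat m$. The second is the non-centrality parameter found by PX.

**Theorem 1.** *Let the data be generated by (1) under Assumptions 1–3. Let $m_*\le m_0$ be an integer with $s_{m_*+1}=O(1)$; the value $m_*=m_0$ always qualifies. Let $\hat m$ be any function of the data, and suppose that one of the following holds.*

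*(i) $s_{m_*}\to\infty$ and $\Pr(\hat m=m_*)\to1$. In this case put $\bar m=m_0$.*

*(ii) Assumption 4 holds and $\Pr(m_*\le\hat m\le\bar m)\to1$, where $\bar m$ is non-random and $1\le\bar m\le n^{1/2-\delta}$ for some $\delta>0$.*

*If $\bar m\Delta_n^2=o(n)$, then $Z_{nT}\to_d\mathcal N(0,1)$ and*

$$
CD^*=Z_{nT}+\phi_n+O_p\!\left(\frac{\bar m\Delta_n^2}{\sqrt n}\right)+o_p(1). \tag{5}
$$

*In particular, if $\bar m\Delta_n^2=o(\sqrt n)$, then:*

*(a) under the null, $CD^*\to_d\mathcal N(0,1)$;*

*(b) under local alternatives with $\phi_n\to\phi$, $CD^*\to_d\mathcal N(\phi,1)$.*

The proof is in Section A.2.

Theorem 1 of PX is the special case of (i) with $m_*=m_0$ and $s_{m_0}\asymp n$, where $\Delta_n=O(1)$. Proposition 1 gives the following wider cases at once.

**Corollary 1.** *Under Assumptions 1–3, conclusions (a) and (b) of Theorem 1 hold in each of the following cases.*

1. *$\hat m=m_0$ and $s_{m_0}/\sqrt n\to\infty$.*
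2. *$\hat m=m_0$, the columns are non-collinear, and $\|\gamma_{(j)}\|_1\asymp\|\gamma_{(j)}\|^2\asymp n^{\alpha_j}$ with arbitrary $\alpha_j\in(0,1]$.*
3. *The loadings are as in case 2 with arbitrary $\alpha_j\in[0,1]$, Assumption 4 holds, and $\Pr(m_0\le\hat m\le n^{1/2-\delta})\to1$.*

Case 1 proves the conjecture of PX when strength is measured by eigenvalues, as in Bai and Ng (2023). Case 2 proves it when factor $j$ has $n^{\alpha_j}$ loadings of order one, which is the setting of Bailey, Kapetanios and Pesaran (2021). Here the conjectured restriction $\alpha_j>1/2$ is unnecessary. Case 3 shows that an upper bound on the number of factors is enough, and that each $\alpha_j$ may be zero.

**Remark 4.** PX impose $\inf_i\hat\sigma_i^2>c$ as part of the construction of the test. We do not assume this. Lemma S.4 proves it, including when the PCs are inconsistent.

## 5 The boundary of validity

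The third term in (5) reflects an actual bias. Define

$$
g_n=J\Sigma^{-1/2}\mathbf 1,\qquad h_n=J\Sigma^{1/2}a_n,\qquad \tau=T^{-1}\mathrm{tr}\,\Sigma,
$$

$$
B_n=\sqrt{\frac T2}\;\frac{h_n'h_n-2\tau\, g_n'h_n}{a_n'a_n}. \tag{6}
$$

**Theorem 2.** *Let Assumptions 1–3 hold, with the factors normalized so that $\Sigma_{ff}=I$. Suppose that $\hat m=m_0$, $s_{m_0}\to\infty$ and $\|a_n\|_\infty\le C$. Then*

$$
CD^*=Z_{nT}+\phi_n+B_n+o_p\!\left(1+\frac{\Delta_n^2}{\sqrt n}\right).
$$

The proof is in Section A.3.

If all variances equal $\sigma^2$, then $h_n=\sigma^2(I+\Gamma'\Gamma)^{-1}g_n$ and $B_n$ is absorbed by the remainder. The bias therefore comes from heteroskedasticity, which is known to distort PCs (Zhang, Cai and Wu, 2022).

**Theorem 3.** *Suppose that the null hypothesis holds.*

*(a) Let $\hat m=m_0=1$ and $\alpha\in[0,1]$. Then $CD^*\to_d\mathcal N(0,1)$ for every sequence of models satisfying Assumptions 1–4 and $\sum_i|\gamma_i|\asymp n^\alpha$ if and only if $\alpha<1/4$ or $\alpha>3/4$. For $1/4<\alpha<3/4$ there is such a sequence with $CD^*\to_p\infty$.*

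*(b) There is a one-factor sequence satisfying Assumptions 1–4, with $\hat m=1$, $s_1\asymp\sqrt n$ and $\Delta_n\asymp n^{1/4}$, for which*

$$
CD^*\to_d\mathcal N\!\left(\frac{9}{25\sqrt{2\kappa}},\,1\right).
$$

*(c) Let $\Gamma=0$, $\Sigma=I$ and $\varepsilon_{it}\sim\mathcal N(0,1)$. If $\hat m$ is non-random with $\hat m/\sqrt n\to\infty$ and $\hat m/n\to0$, then $CD^*\to_p\infty$.*

The proof is in Section A.4.

Part (b) shows that neither $\Delta_n=o(n^{1/4})$ nor $s_{m_0}/\sqrt n\to\infty$ can be relaxed to include the boundary rate. Part (c) shows that the exponent $1/2$ for the number of PCs cannot be raised.

PX define strength by the growth rate of $\sum_i|\gamma_{ij}|$. By part (a), their conjecture needs a further restriction on the loadings when $1/2<\alpha\le3/4$, such as that in Corollary 1. The lower threshold $1/4$ agrees with the implicit null of the uncorrected CD test found by Pesaran (2015). The upper threshold $3/4$ is due to the estimation of the factor.

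## 6 Concluding remarks

The CD\* test needs neither strong factors nor a consistent estimate of their number. It tolerates factors that affect few units and, under Assumption 4, almost $\sqrt n$ redundant PCs. It can fail when many units have loadings of order $n^{-1/4}$ or smaller.

We have kept the remaining features of Theorem 1 of PX: a pure factor model, serially independent errors, and $n$ and $T$ of the same order. We do not claim that Assumption 4 is necessary. The condition $\bar m\Delta_n^2=o(\sqrt n)$ is shown to be sharp in $\Delta_n$ and in the exponent of $\bar m$ separately, but not jointly.

---

# Appendix

## A.1 Proof of Proposition 1

(a) The matrix $|K|=(|k_{ij}|)$ has norm at most $\|K\|_F\le m_0$. Let $\omega=\sum_{l\ge0}(|K|/2m_0)^l\mathbf 1$. Then $\omega_i\ge1$, $\|\omega\|\le2\sqrt n$, and $|K|\omega\le2m_0\omega$ entrywise. For any admissible weights, $\Delta_n\le\|\omega\|\|J\|_F$, and $\|J\|_F^2=\sum_js_j/(1+s_j)^2\le m_0/s_{m_0}$.

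(b) The case $\Gamma=0$ is trivial. Otherwise take $\omega_i=1+|\gamma_i|\,\|\Gamma\|_1/\|\Gamma\|^2$. Then $\|\omega\|\le2\sqrt n$ and $\sum_i|\gamma_i|\omega_i=2\|\Gamma\|_1$. Hence $|K|\omega\le2\omega$ and $\Delta_n=2d_1$.

(c) The hypothesis gives $\|\gamma_{(j)}\|_\infty\le C/d_j$. Let $\Lambda=\mathrm{diag}(1+\|\gamma_{(j)}\|^2)$ and $\Theta=\Lambda^{-1}(I+\Gamma'\Gamma)$. Then $\Theta_{jj}=1$, and $|\Theta_{jk}|\le d_j\|\gamma_{(k)}\|_\infty\le Cd_j/d_k$ for $j\ne k$. Non-collinearity gives $\det\Theta\ge c$.

The matrix $(\Theta_{jk}d_k/d_j)$ thus has bounded entries and a bounded inverse, so $|(\Theta^{-1})_{jk}|\le Cd_j/d_k$. Since $J=\Theta^{-1}\Lambda^{-1}\Gamma'$, row $j$ of $J$ has $\ell_1$ norm at most $Cd_j$. The absolute row sums of $K$ are therefore at most $C\sum_j\|\gamma_{(j)}\|_\infty d_j\le C$. Both claims follow. ∎

## A.2 Proof of Theorem 1

**Preliminaries.** We condition on $F$. With probability tending to one the singular values of $\Phi=T^{-1/2}F$ lie in $[c,C]$, and all bounds below are uniform over such $F$. We may take $\delta<1/10$; in case (i), fix any such $\delta$. Put

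$$
\rho=\frac{\Delta_n}{\sqrt n},\qquad \eta=n^{-(1+\delta)/3},\qquad \nu_0=n^{-1/2+\delta/4},\qquad \nu_1=\eta^{3/4},\qquad r=\sqrt{\bar m}\,\rho+\nu_1 .
$$

Then $r\to0$, and

$$
\nu_0=o(\nu_1),\qquad n^{-1/2}\nu_0(\bar m+n\nu_0^2)=o(\nu_1^2),\qquad \sqrt n\,\nu_1^2\to0. \tag{A.1}
$$

In particular $\bar m/n=o(\nu_1^2)$.

Write $X=T^{-1/2}Y=\Gamma\Phi'+N$, where $N=T^{-1/2}(u_{it})$, and let $S=XX'$. Identify $\mathbb R^n$ and $\mathbb R^T$ with the two blocks of $\mathbb R^{n+T}$, and set

$$
H=\begin{pmatrix}0&N\\N'&0\end{pmatrix},\qquad A=\begin{pmatrix}0&\Gamma\Phi'\\\Phi\Gamma'&0\end{pmatrix},\qquad \tilde H=H+A .
$$

Let $P_0$ be the projector onto $\mathcal S=\mathrm{col}(\Gamma)\oplus\mathrm{col}(\Phi)$, so that $A=AP_0=P_0A$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $X$, and let $m$ be any value of $\hat m$ allowed in (i) or (ii). Let $P$ project onto the span of the first $m$ left and first $m$ right singular vectors of $X$, and put $M=I-P$. These projectors are block diagonal and commute with $\tilde H$. On $\mathbb R^n$, $P$ acts as $\hat V\hat V'$, and we use the same symbols for the restrictions to $\mathbb R^n$. We write $\tilde H^{-1}P$ for the inverse of $\tilde H$ on the range of $P$, extended by zero.

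Call $y\in\mathbb C^n$ *dominated* if $|y_i|\le C\omega_i/\sqrt n$ for all $i$. For such $y$,

$$
\|y\|\le C,\qquad \|Jy\|\le C\rho. \tag{A.2}
$$

Moreover $Ky$ is dominated, and so is $Ry$ for every bounded diagonal matrix $R$. Since $\Gamma'(I-K)=J$,

$$
A(I-K)y=\Phi Jy,\qquad Ky=A\,\Phi(\Phi'\Phi)^{-1}Jy. \tag{A.3}
$$

Define

$$
x=n^{-1/2}\Sigma^{-1/2}\mathbf 1,\qquad b=(I-K)x,\qquad g=Jx,\qquad h=J\Sigma b .
$$

Then $x$ and $b$ are dominated, $\Sigma^{1/2}b=a_n/\sqrt n$, and

$$
x=b+\Gamma g,\qquad \Gamma'b=g,\qquad \|g\|+\|h\|\le C\rho,\qquad \|b\|_\infty\le C(n^{-1/2}+\rho). \tag{A.4}
$$

The last bound uses the boundedness of the loadings. Let $\mathcal Y=\{\Sigma^lb,\ (I-K)\Sigma^lb:\ l=0,1,2\}$. All its members are dominated.

We work on the event on which Lemmas S.1, S.3 and S.4 hold. Its probability tends to one, and every $O(\cdot)$ bound on it is uniform in $m$. The $O_p(\cdot)$ bounds below concern variables that do not depend on $m$. We may therefore put $m=\hat m$ at the end. For vectors, $O(\cdot)$ refers to the Euclidean norm.

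By Weyl's inequalities and Lemma S.1, $\mu_{m+1}\le C\sqrt{s_{m+1}}+\|H\|\le C$. For $m\geq 1$, in case (i) we have $\mu_m\ge c\sqrt{s_m}-\|H\|\to\infty$. In case (ii), $\mu_m$ is at least the $(m+m_0)$th singular value of $N$, so $\mu_m\ge E_+-\eta\ge c$, with $E_+$ as in Lemma S.1. As $A=\tilde H-H$,

$$
\|M\tilde H\|+\|MA\|+\|M\Gamma\|+\|\tilde H^{-1}P\|+\|\tilde H^{-1}PA\|\le C. \tag{A.5}
$$

Finally let $\zeta=(NN'-\Sigma)b$, so that $H\zeta=H^3b-H\Sigma b$. Lemmas S.1(a) and S.3 give

$$
\|P_0Hb\|+\|P_0\zeta\|+\|\zeta\|_\infty\le C\nu_0,\qquad \|P\zeta\|+\|PH\zeta\|\le Cr. \tag{A.6}
$$

**Step 1: $CD^*$ as a quadratic form.** Let $\hat D=\mathrm{diag}(\hat\sigma_i^2)$, $\hat x=n^{-1/2}\hat D^{-1/2}\mathbf 1$, and

$$
Q=M(S-\hat D)M,\qquad Q_0=M(S-\Sigma)M .
$$

Both matrices have bounded norm. The residual covariance matrix is $MSM$, and its diagonal is $\hat D$. Hence

$$
CD=\sqrt{\frac n{n-1}}\sqrt{\frac T2}\,(\hat x'MSM\hat x-1).
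$$

Also $\hat\varphi=\hat V'\hat x$, so $1-\hat\sigma_i\hat\varphi'\hat\gamma_i=\sqrt n\,\hat\sigma_i(M\hat x)_i$. It follows that

$$
1-\hat\theta=\hat x'M\hat DM\hat x,\qquad (1-\hat\theta)\,CD^*=\sqrt{T/2}\;\hat x'Q\hat x+O(n^{-1/2}). \tag{A.7}
$$

**Step 2: known variances.** We show that

$$
Mx=b+O(r),\qquad Q_0x=\zeta+O(r),\qquad x'Q_0x=b'\zeta+O(r^2). \tag{A.8}
$$

Let $y\in\{x,\Sigma b,\Sigma^2b\}$, so that $(I-K)y\in\mathcal Y$. By (A.3), (A.5) and Lemma S.3,

$$
\tilde HP(I-K)y=P\Phi Jy+PH(I-K)y=O(r), \tag{A.9}
$$

$$
\tilde H^{-1}Py=\tilde H^{-1}P(I-K)y+\tilde H^{-1}PA\,\Phi(\Phi'\Phi)^{-1}Jy=O(r). \tag{A.10}
$$

Taking $y=x$ in (A.9) gives $\tilde HPb=O(r)$, and hence $Pb=O(r)$. Thus $Mx=b-Pb+M\Gamma g=b+O(r)$.

Next, $X'b=N'b+\Phi g$, so $Sb=NN'b+\Gamma\Phi'N'b+X\Phi g$. Since $M$ commutes with $S$,

$$
Q_0b=M\zeta+q,\qquad q=M\Gamma\,\Phi'N'b+MX\Phi g+M\Sigma Pb. \tag{A.11}
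$$

By (A.4)–(A.6), $q=O(r)$ and $M\zeta=\zeta+O(r)$. Also $Q_0\Gamma g=Q_0M\Gamma g=O(\rho)$. This proves the second claim.

For the third claim, write

$$
x'Q_0x=b'Q_0b+2g'\Gamma'Q_0b+g'\Gamma'Q_0\Gamma g. \tag{A.12}
$$

The last term is $O(\rho^2)$. The first term equals

$$
b'\zeta+2b'N\Phi g+\|\Phi g\|^2-\|\tilde HPb\|^2+2(\tilde HPb)'(\tilde H^{-1}P\Sigma b)-(Pb)'\Sigma Pb. \tag{A.13}
$$

By (A.6), (A.9) and (A.10), this is $b'\zeta+O(r^2)$.

For the middle term put $w=\Phi(\Phi'\Phi)^{-1}g$, so that $\Gamma g=Aw$ and $\|w\|\le C\rho$. Since $q=Mq$,

$$
g'\Gamma'Q_0b=w'AM\zeta+(M\Gamma g)'q. \tag{A.14}
$$

Because $M$ commutes with $A+H$,

$$
AM\zeta=MAP_0\zeta+HP\zeta-PH\zeta. \tag{A.15}
$$

This is $O(r)$ by (A.5) and (A.6). So (A.14) is $O(r^2)$, and (A.8) is proved.

**Step 3: estimated variances.** By Lemma S.4,

$$
\hat\sigma_i^2=\sigma_i^2(1+\chi_i)+\vartheta_i+O(\nu_0^2),\qquad \chi_i=T^{-1}\sum_t(\varepsilon_{it}^2-1).
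$$

Here $\max_i|\chi_i|\le\nu_0$, $\max_i|\vartheta_i|\le C$ and $\sum_i|\vartheta_i|\le C\bar m$. Therefore

$$
\|(\hat D-\Sigma)b\|^2\le C(\nu_0^2+\bar m\|b\|_\infty^2)\le Cr^2, \tag{A.16}
$$

$$
b'(\hat D-\Sigma)b=\sum_ib_i^2\sigma_i^2\chi_i+O(\nu_0^2+\bar m\|b\|_\infty^2)=O_p(r^2). \tag{A.17}
$$

In (A.17) the sum has mean zero and variance at most $C\|b\|_\infty^2/T$. Using $Mx=b+O(r)$ and (A.8), we obtain

$$
Qx=\zeta+O(r),\qquad x'Qx=x'Q_0x+O_p(r^2).
$$

Since $c\le\hat\sigma_i^2\le C$, a Taylor expansion gives

$$
\hat x_i-x_i=-\tfrac12x_i\chi_i+O\big(n^{-1/2}(|\vartheta_i|+\nu_0^2)\big).
$$

Thus $\|\hat x-x\|^2\le C(\nu_0^2+\bar m/n)=o(\nu_1^2)$, and

$$
\hat x'Q\hat x=x'Qx+2(\hat x-x)'\zeta+o(r^2)=x'Qx-\sum_ix_i\chi_i\zeta_i+o(r^2). \tag{A.18}
$$

The second equality uses $\|\zeta\|_\infty\le C\nu_0$ and (A.1).

It remains to bound the sum in (A.18). Setting $\lambda_T=0$ in $\zeta$ changes $\zeta$ by $O(n^{-1/2})$, and so changes the sum by $O(\nu_0^2)$. Let $v=\Sigma^{1/2}b$ and $p_{ij}=T^{-1}\sum_t\varepsilon_{it}\varepsilon_{jt}$. With $\lambda_T=0$ the sum is

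$$
n^{-1/2}\sum_iv_i\chi_i^2+n^{-1/2}\sum_{i\ne j}v_j\chi_ip_{ij}.
$$

The first part is $O(\nu_0^2)$.

For the second part, consider $E(\chi_ip_{ij}\chi_kp_{kl})$ with $i\ne j$ and $k\ne l$. It vanishes unless $j=l$ or $(k,l)=(j,i)$, and it is always $O(T^{-2})$. If $j=l$ and $i\ne k$, it equals

$$
T^{-2}\sum_tE(\chi_i\varepsilon_{it})E(\chi_k\varepsilon_{kt})=O(T^{-3}).
$$

The second moment of the second part is therefore at most

$$
Cn^{-1}\big(n^2T^{-3}+nT^{-2}+\|v\|_1^2T^{-2}\big)=O(n^{-2}).
$$

Hence the sum in (A.18) is $o_p(r^2)$. We conclude that

$$
\hat x'Q\hat x=b'\zeta+O_p(r^2),\qquad 1-\hat\theta=v'v+O(r). \tag{A.19}
$$

**Step 4: the limit.** We have

$$
b'\zeta=\frac1T\sum_t\big(v'\varepsilon_{\circ t}+\lambda_Tv'W\varepsilon_{\circ t}\big)^2-v'v=\frac1T\sum_t\big[(v'\varepsilon_{\circ t})^2-v'v\big]+2\lambda_Tv'Wv+O_p(T^{-1}).
$$

Since $v=a_n/\sqrt n$ and $c\le v'v\le C$, it follows that $\sqrt{T/2}\,b'\zeta/v'v=Z_{nT}+\phi_n+o_p(1)$.

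The summands of $Z_{nT}$ are independent and centred, with bounded fourth moments. Their variances are $2+O(\|v\|_\infty^2)$, and $\|v\|_\infty\to0$ by (A.4). Lyapunov's theorem gives $Z_{nT}\to_d\mathcal N(0,1)$.

Finally, $\phi_n$ is bounded and $\sqrt T r^2\le C\bar m\Delta_n^2/\sqrt n+o(1)$. Substituting (A.19) into (A.7) proves (5). ∎

## A.3 Proof of Theorem 2

We are in case (i) with $m=\bar m=m_0$, and $\rho\to0$ by Proposition 1(a). Below, $o(\cdot)$ is understood in probability. We have $\Phi'\Phi=I+o(1)$ and $\|\tilde H^{-1}P\|\to0$. Lemma S.4(c) gives $\|P-P_0\|\to0$ and $\|\hat D-\Sigma\|\to0$.

Since $\|b\|_\infty\le Cn^{-1/2}$, the left sides of (A.16) and (A.17) are now $o(r^2)$. Step 3 therefore yields

$$
\hat x'Q\hat x=x'Q_0x+o(r^2).
$$

We evaluate the three terms of (A.12) to this accuracy.

Note that $\tilde H^{-1}PA=P-\tilde H^{-1}PH=P_0+o(1)$. So (A.9) and (A.10) give

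$$
Pb=o(r),\qquad \tilde H^{-1}Py=\Phi Jy+o(r)\quad\text{for } y\in\{\Sigma b,\Sigma^2b\}. \tag{A.20}
$$

Let $\Pi_j$ be the matrices of Lemma S.1. Take $(j,y)$ to be one of $(1,b)$, $(2,b)$, $(3,b)$, $(1,\Sigma b)$, and put $u=(H^j-\Pi_j)y$. Then

$$
Pu=\tilde H^{-1}P(A+H)u=\tilde H^{-1}P\big[AP_0u+(H^{j+1}-\Pi_{j+1})y-H\Pi_jy+\Pi_{j+1}y\big].
$$

The first term is $O(\nu_0)$, by (A.5) and Lemma S.1. The next two are $o(r)$, by Lemma S.3. By (A.20), $Pu=\Phi J\Pi_{j+1}y+o(r)$. The values in (S.1) now give

$$
PHb=\Phi h+o(r),\qquad P\zeta=o(r),\qquad PH\zeta=\tau\Phi h+o(r). \tag{A.21}
$$

*First term.* By (A.9) and (A.21), $\tilde HPb=\Phi(g+h)+o(r)$. Hence (A.13) becomes

$$
b'\zeta+\|g\|^2-\|g+h\|^2+2(g+h)'h+o(r^2)=b'\zeta+\|h\|^2+o(r^2).
$$

*Second term.* In (A.11) we now have $q=o(r)$, because $MX\Phi g=(M\tilde H)(MP_0)\Phi g$ and $\|MP_0\|\to0$. By (A.14), (A.15) and (A.21),

$$
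2g'\Gamma'Q_0b=-2\tau g'h+o(r^2).
$$

*Third term.* We have $M\Gamma g=M\tilde Hw-MHw$. Since $Mw=o(r)$ and $P_0Hw=O(\nu_0\rho)$, this equals $-Hw+o(r)$. Also $M\tilde HHw=(I-P_0)H^2w+o(r)$. Therefore

$$
g'\Gamma'Q_0\Gamma g=\|(I-P_0)H^2w\|^2-(Nw)'\Sigma Nw+o(r^2).
$$

Let $\tau_2=T^{-1}\mathrm{tr}\,\Sigma^2$. By (S.1), the first quantity on the right is

$$
w'H^4w-\|P_0H^2w\|^2=(\tau^2+\tau_2-\tau^2)\|w\|^2+o(r^2).
$$

In the second quantity we may set $\lambda_T=0$, at a cost of $O(n^{-1/2}\|w\|^2)$. The entries of $Nw$ are then independent, with variances $\sigma_i^2\|w\|^2/T$ and fourth moments $O(\|w\|^4/T^2)$. By Chebyshev's inequality, $(Nw)'\Sigma Nw=\tau_2\|w\|^2+o(r^2)$. The third term is thus $o(r^2)$.

Altogether,

$$
\hat x'Q\hat x=b'\zeta+\|h\|^2-2\tau g'h+o(r^2).
$$

Since $g_n=\sqrt n\,g$ and $h_n=\sqrt n\,h$, the result follows as in Step 4. ∎

## A.4 Proof of Theorem 3

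**Sufficiency in (a).** Proposition 1(b) and the inequality $\|\Gamma\|^2\ge\|\Gamma\|_1^2/n$ give $\Delta_n\le C\min(n^\alpha,n^{1-\alpha})$. This is $o(n^{1/4})$ if $\alpha<1/4$ or $\alpha>3/4$. Theorem 1(ii) applies with $m_*=\bar m=1$.

**Necessity in (a), and (b).** Let $f_t$ and $\varepsilon_{it}$ be independent standard normal variables. Let $\sigma_i=1$ for odd $i$ and $\sigma_i=2$ for even $i$. For an even $k\le n$ and $\beta>0$, put

$$
\gamma_i=(-1)^i\sigma_in^{-\beta}\quad(i\le k),\qquad \gamma_i=0\quad(i>k).
$$

Then $\sum_i\gamma_i/\sigma_i=0$, so $g_n=0$ and $a_n=\mathbf 1$. Assumptions 1–4 hold, and

$$
\sum_i|\gamma_i|=\sum_i\sigma_i\gamma_i=\tfrac32kn^{-\beta},\qquad s_1=\tfrac52kn^{-2\beta}.
$$

If $s_1\to\infty$, then $h_n=d_1=\tfrac35n^\beta(1+o(1))$. With the weights of Proposition 1(b), Theorem 2 gives

$$
CD^*=Z_{nT}+\left(\frac{9}{25\sqrt{2\kappa}}+o_p(1)\right)n^{2\beta-1/2}+o_p(1). \tag{A.22}
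$$

For $1/4<\alpha<3/4$, choose $\beta$ with $1/4<\beta<\min(\alpha,1-\alpha)$, and take $k\asymp n^{\alpha+\beta}$. Then $s_1\to\infty$, and (A.22) gives $CD^*\to_p\infty$.

Taking $\beta=1/4$ and $k=2\lfloor n/2\rfloor$ proves (b), and also covers $\alpha=3/4$.

For $\alpha=1/4$, take $\beta=1/4$ and $k=2\lceil l\sqrt n\rceil$, with $l$ a fixed positive integer. Suppose that $CD^*\to_d\mathcal N(0,1)$ for every $l$. A diagonal argument then gives the same limit along some sufficiently slow sequence $l_n\to\infty$. Along that sequence $s_1\to\infty$, so (A.22) gives a contradiction. The test therefore fails for some fixed $l$.

**(c)** Write $m=\hat m$. By rotation invariance, $P=\hat V\hat V'$ is a uniformly distributed projector of rank $m$. Each $P_{ii}$ is $\mathrm{Beta}(m/2,(n-m)/2)$, and chi-squared tail bounds give $\max_iP_{ii}\to_p0$. Since $\|S\|=O_p(1)$, we have $\hat\sigma_i^2=S_{ii}-(PSP)_{ii}=1+o_p(1)$ uniformly in $i$. In particular (A.7) remains valid.

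Multiply the rows of $Y$ by independent random signs $\xi_i$. This preserves the law of $Y$, leaves $\hat x$ unchanged, and replaces $Q_{ij}$ by $\xi_i\xi_jQ_{ij}$. So $\hat x'Q\hat x$ has the same law as $\sum_{i,j}\xi_i\xi_j\hat x_i\hat x_jQ_{ij}$.

Given $Y$, this sum has variance at most $2\|\hat x\|_\infty^4\|Q\|_F^2=O_p(n^{-1})$. Its conditional mean is

$$
\frac1n\sum_i\frac{Q_{ii}}{\hat\sigma_i^2}=\frac1n\sum_i\left[2P_{ii}-\frac{(P\hat DP)_{ii}}{\hat\sigma_i^2}\right]=\frac mn\,(1+o_p(1)).
$$

Hence $\sqrt T\,\hat x'Q\hat x\to_p\infty$. With probability tending to one, $M\hat x\ne0$ and $0<1-\hat\theta\le 2$. The claim follows from (A.7). ∎

---

# Supplementary material

## S1 Statement and proofs of the lemmas

The notation is that of Section A.2, and the assumptions are those of Theorem 1. Let $G(z)=(z-H)^{-1}$.

We use two published results. In both, $\epsilon>0$ and $D>0$ are arbitrary, $u$ and $v$ are non-random unit vectors, and each statement holds with probability at least $1-n^{-D}$ for large $n$.

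**Result EKS** (Erdős, Krüger and Schröder, 2019, Theorem 2.1 and Corollary 2.3, specialized to independent entries). Let $H^0$ be real symmetric, of dimension $\asymp n$, with independent centred entries on and above the diagonal. Suppose that every moment of the entries of $\sqrt nH^0$ is bounded. Let $\Pi^0(z)$ be the solution of $\Pi^{-1}=z-E(H^0\Pi H^0)$ of the form $\int(z-t)^{-1}\mathcal V(dt)$, where $\mathcal V$ is a matrix-valued probability measure; its support is bounded. Then the spectrum of $H^0$ lies within $o(1)$ of that support. Moreover,

$$
|u'((z-H^0)^{-1}-\Pi^0(z))v|\le n^{-1/2+\epsilon}
$$

simultaneously for all $|z|\le C$ at distance at least $c$ from the support.

**Result KY** (Knowles and Yin, 2017, Section 2.2, Theorem 3.14 with $k=1$, and Theorem 3.16). Let $N=T^{-1/2}\Omega^{1/2}(\varepsilon_{it})$, where $\Omega$ has eigenvalues $C\ge\ell_1\ge\dots\ge\ell_n\ge c$. Define

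$$
f(\mathfrak m)=-\frac1{\mathfrak m}+\frac1T\sum_i\frac{\ell_i}{1+\ell_i\mathfrak m}.
$$

For $\mathrm{Im}\,w>0$, the equation $f(\mathfrak m)=w$ has a unique solution $\mathfrak m(w)$ in the upper half plane. It is the Stieltjes transform of a probability measure. The right edge of this measure is $E_+^2=f(\mathfrak m_1)$, where $\mathfrak m_1$ is the unique critical point of $f$ in $(-1/\ell_1,0)$.

The edge is called regular if $E_+$, its distance from the other edges, and $\min_i|\mathfrak m_1+1/\ell_i|$ are bounded below. In that case the following two statements hold.

- For $w=z^2$ with $\mathrm{Re}\,z>0$, $E_+^2-c\le\mathrm{Re}\,w\le C$ and $n^{-1+\epsilon}\le\mathrm{Im}\,w\le1$,
$$
\Big|u'\Big[G(z)-\mathrm{diag}\big(z^{-1}(I+\mathfrak m\Omega)^{-1},\,-z\mathfrak mI_T\big)\Big]v\Big|\le n^\epsilon\left(\sqrt{\frac{\mathrm{Im}\,\mathfrak m}{n\,\mathrm{Im}\,w}}+\frac1{n\,\mathrm{Im}\,w}\right).
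$$
- For $k\le cn$, the $k$th largest eigenvalue of $NN'$ is within $n^{-2/3+\epsilon}$ of the upper $(k-\tfrac12)/T$ quantile of the measure.

Let $\mathcal X$ be a non-random set of $O(n)$ real unit vectors. We take it to contain the $e_i$ for $i\le n$, orthonormal bases of $\mathcal S$ and of each $\mathcal S+\mathrm{span}(e_i)$, and the normalized non-zero vectors $\Pi_jy$ for $y\in\mathcal Y$ and $0\le j\le4$. The matrices $\Pi_j$ are defined in the next lemma. Bounds over $\mathcal X$ extend by bilinearity to complex vectors in each of these spaces, since their dimensions are bounded.

**Lemma S.1.** *With probability tending to one, the following hold for all $u,v\in\mathcal X$.*

*(a) There are a constant $L$ and non-random diagonal matrices $\Pi_j$ such that $\|H\|\le L$, $\|\Pi_j\|\le L^j$, and*

$$
|u'(H^j-\Pi_j)v|\le CL^j\nu_0\qquad\text{for all } j\ge0 .
$$

*Here $\Pi_0=I$, $\Pi_j=0$ for odd $j$, and, with $\tau_2=T^{-1}\mathrm{tr}\,\Sigma^2$,*

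$$
\Pi_2=\mathrm{diag}(\Sigma,\ \tau I_T),\qquad \Pi_4=\mathrm{diag}\big(\Sigma^2+\tau\Sigma,\ (\tau^2+\tau_2)I_T\big). \tag{S.1}
$$

*(b) Under Assumption 4, the $\bar m+m_0$ largest singular values of $N$ are within $\eta$ of a non-random $E_+\in[c,C]$. There are non-random diagonal matrices $\Pi(z)$ with*

$$
\|\Pi(z)\|\le C,\qquad |u'(G(z)-\Pi(z))v|\le C\nu_1
$$

*at the following points.*

- *All $z=E+\mathrm i\eta$ with $E_+\le E\le2L$. At these points $\|\mathrm{Im}\,\Pi(z)\|\le C\sqrt\eta$, and $\mathrm{Re}(z\Pi_{ii}(z))\ge c$ for $i\le n$.*
- *The point $z_0=E_+-d+\mathrm i\eta_0$, where $d\le E_+/2$ is a small constant and $\eta_0\in(0,d]$ is any fixed number. At this point $-\mathrm{Im}\,\Pi(z_0)\ge cI$. The constants in the two bounds on $\Pi(z_0)$ do not depend on $\eta_0$.*

**Proof.** (a) Let $H^0$ be $H$ with $\lambda_T=0$. Result EKS applies, with

$$
\Pi^0(z)=\mathrm{diag}\big((z-\mathfrak g\Sigma)^{-1},\ \mathfrak gI_T\big),\qquad \mathfrak g^{-1}=z-T^{-1}\mathrm{tr}\big[\Sigma(z-\mathfrak g\Sigma)^{-1}\big].
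$$

Also $\|H-H^0\|\le C|\lambda_T|\,\|H^0\|$. Choose $L$ so that the support of $\mathcal V$ and both spectra lie in $[-L/2,L/2]$. On the circle $|z|=L$ the two resolvents differ by $O(n^{-1/2})$.

Define $\Pi_j$ by $\Pi^0(z)=\sum_j\Pi_jz^{-j-1}$. Cauchy's formula on this circle gives the stated bound. Expanding the last display in $1/z$ gives (S.1).

(b) Let $\Omega=\Sigma^{1/2}(I+\lambda_TW)(I+\lambda_TW)'\Sigma^{1/2}$, so that $\|\Omega-\Sigma\|=O(n^{-1/2})$. By the polar decomposition, $N$ is a non-random orthogonal matrix times a matrix of the form in Result KY. That result therefore applies to $N$, with this $\Omega$, once regularity is checked.

Write $\mathfrak m_1=-1/t_1$. The equation $f'(\mathfrak m_1)=0$ reads

$$
T^{-1}\sum_i\frac{\ell_i^2}{(t_1-\ell_i)^2}=1 .
$$

Assumption 4 gives $(1+\delta_0/2)\sigma_{\max}^2\le t_1\le C$ for large $n$. Thus $\mathfrak m_1$ is at distance at least $c$ from all poles of $f$, and $f(\mathfrak m_1)\asymp f''(\mathfrak m_1)\asymp1$.

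Inverting $f$ near $\mathfrak m_1$, and using the uniqueness of $\mathfrak m(w)$, we find

$$
\mathfrak m(w)=\mathfrak m_1+\varpi\Big(\sqrt{w-E_+^2}\Big)\qquad\text{for } |w-E_+^2|\le c. \tag{S.2}
$$

Here $\varpi$ is analytic and bounded on a fixed disc, real on the real axis, and satisfies $\varpi(0)=0$ and $\varpi'(0)\asymp1$.

The density at $t\in(E_+^2-c,E_+^2)$ is therefore of exact order $(E_+^2-t)^{1/2}$. No other edge lies in that interval, so the edge is regular. The quantiles with $k\le\bar m+m_0$ are within $C(\bar m/n)^{2/3}=o(\eta)$ of $E_+^2$. This proves the claim about singular values.

Put $\Pi(z)=\mathrm{diag}\big(z^{-1}(I+\mathfrak m(z^2)\Sigma)^{-1},\,-z\mathfrak m(z^2)I_T\big)$. For real $E\ge E_+$ we have $\mathfrak m(E^2)\in[\mathfrak m_1,0)$, and so $1+\mathfrak m(E^2)\sigma_i^2\in[c,1]$. Moving from $E$ to $E+\mathrm i\eta$ changes $\mathfrak m$ by $O(\sqrt\eta)$. This follows from (S.2) near the edge, and from Lipschitz continuity away from it. The properties of $\Pi(E+\mathrm i\eta)$ follow.

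At $z_0$, (S.2) gives $|\mathfrak m-\mathfrak m_1|\le C\sqrt d$ and $\mathrm{Im}\,\mathfrak m\asymp\sqrt d$. For small $d$ this implies $|1+\mathfrak m\sigma_i^2|\asymp1$ and $\mathrm{Im}(z_0\mathfrak m)\ge c\sqrt d$. The properties of $\Pi(z_0)$ follow.

At all these points the error in Result KY is $O(n^{-1/2+\epsilon}\eta^{-1/4})$, which is $o(\nu_1)$ for small $\epsilon$. Replacing $\Omega$ by $\Sigma$ costs $O(n^{-1/2})$. A union bound over $\mathcal X$ and a polynomially fine grid of values of $E$ makes the bound simultaneous, since $G$ and $\Pi$ are $C\eta^{-2}$-Lipschitz in $E$. ∎

The next lemma shows that the bound on $Jy$ in (A.2) survives a reweighting of the units. This lets us treat factors of very different strengths together.

**Lemma S.2.** *Let $R$ be a complex diagonal matrix with $|R_{ii}|\le C$ and $\mathrm{Re}\,R_{ii}\ge c$, and let $y$ be dominated. Then $k=(I+\Gamma'R\Gamma)^{-1}\Gamma'y$ satisfies $\|k\|\le C\rho$ and $\|\Gamma k\|\le C$.*

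**Proof.** Put $B=J(I-R)\Gamma$, so that $I+\Gamma'R\Gamma=(I+\Gamma'\Gamma)(I-B)$. The matrix $I-B$ is similar to

$$
(I+\Gamma'\Gamma)^{-1/2}(I+\Gamma'R\Gamma)(I+\Gamma'\Gamma)^{-1/2}.
$$

This has bounded norm, and its Hermitian part is at least $cI$. The eigenvalues of $I-B$ therefore have moduli in $[c,C]$.

By the Cayley–Hamilton theorem, $(I-B)^{-1}=\sum_{l<m_0}c_lB^l$ with $|c_l|\le C$. Since $B^lJ=J[(I-R)K]^l$, we obtain

$$
k=Jy^\circ,\qquad y^\circ=\sum_{l<m_0}c_l[(I-R)K]^ly .
$$

The vector $y^\circ$ is dominated, and $\Gamma k=Ky^\circ$. Both bounds follow from (A.2). ∎

The following lemma is the key estimate. Its starting point, expressing an eigenvector through the resolvent of the noise, is standard for low-rank perturbations; see Benaych-Georges and Nadakuditi (2012) and Bloemendal, Knowles, Yau and Yin (2016). No gap between eigenvalues is required.

**Lemma S.3.** *On the event of Lemma S.1, for all $y\in\mathcal Y$, $1\le j\le4$, and all allowed $m$,*

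$$
\|P(H^j-\Pi_j)y\|\le C(\rho+\nu_1).
$$

**Proof.** Let $\psi_1,\dots,\psi_m$ be the unit eigenvectors of $\tilde H$ for $\mu_1,\dots,\mu_m$ formed from the singular vectors that define $P$. The vector $(H^j-\Pi_j)y$ lies in a single block, so

$$
\|P(H^j-\Pi_j)y\|^2=2\sum_{l\le m}\big(y'(H^j-\Pi_j)\psi_l\big)^2 .
$$

In case (i), $m\le m_0$ and $\mu_m\ge2L$ for large $n$. In case (ii), Weyl's inequalities show that at most $m_0$ of the $\mu_l$ exceed $E_++\eta$, and that the others lie within $\eta$ of $E_+$. The sum over the latter group is the largest value of $(y'(H^j-\Pi_j)\psi)^2$ over unit vectors $\psi$ in their span.

It therefore suffices to prove

$$
|y'(H^j-\Pi_j)\psi|\le C(\rho+\nu_1) \tag{S.3}
$$

for every unit vector $\psi$ of one of two types.

- *Far:* $\tilde H\psi=z\psi$ with real $z\ge2L$. In this case define $\Pi(z)=\sum_l\Pi_lz^{-l-1}$.
- *Near:* $\|(z-\tilde H)\psi\|\le2\eta$, with $z=E+\mathrm i\eta$ and $E_+\le E\le2L$.

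Write $\psi=(\psi^{(1)},\psi^{(2)})$ in blocks. Put $\xi=\Phi'\psi^{(2)}$, $\upsilon=(z-\tilde H)\psi$, and

$$
\beta=A\psi=(\Gamma\xi,\ \Phi\Gamma'\psi^{(1)})\in\mathcal S .
$$

Then $\psi=G(z)(\beta+\upsilon)$. Also $\|\beta\|\le\|\tilde H\psi\|+\|H\|\le C|z|$. Hence $\|\Gamma'\psi^{(1)}\|\le C|z|$, while $\|\xi\|\le C$.

In the far case, $\upsilon=0$, and summing the series in Lemma S.1(a) gives $|u'(G-\Pi)v|\le C\nu_0z^{-2}$. In the near case, for $u\in\mathcal X$,

$$
\eta\|Gu\|=\big(-\eta\,\mathrm{Im}\,u'Gu\big)^{1/2}\le C\eta^{3/4}=C\nu_1. \tag{S.4}
$$

So in both cases, for every complex $u\in\mathcal S$,

$$
u'\psi=u'\Pi(z)\beta+O\big(\nu_1\|u\|/|z|\big). \tag{S.5}
$$

Now let $\tilde y$ be any dominated vector, possibly depending on $z$. Let $R$ be $z$ times the first block of $\Pi(z)$. It satisfies the hypotheses of Lemma S.2: in the near case by Lemma S.1(b), and in the far case because $\|R-I\|\le1/2$. With $k=(I+\Gamma'R\Gamma)^{-1}\Gamma'\tilde y$, (S.5) gives

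$$
\tilde y'\beta=k'(I+\Gamma'R\Gamma)\xi=k'\xi+z(\Gamma k)'\Pi(z)\beta=k'\xi+z\,k'\Gamma'\psi^{(1)}+O(\nu_1).
$$

Consequently

$$
|\tilde y'\beta|\le C(|z|^2\rho+\nu_1). \tag{S.6}
$$

In the far case, expand $\psi=\sum_lz^{-l-1}H^l\beta$ and apply Lemma S.1(a). This gives

$$
y'(H^j-\Pi_j)\psi=\sum_{l\ge0}z^{-l-1}y'(\Pi_{j+l}-\Pi_j\Pi_l)\beta+O(\nu_0).
$$

The term $l=0$ vanishes, so the sum equals $z^{-2}\tilde y'\beta$ for a dominated $\tilde y$. Then (S.6) gives (S.3).

In the near case, (S.4) bounds the contribution of $\upsilon$ by

$$
2\eta\big(\|H\|^j\|Gy\|+\|G\Pi_jy\|\big)\le C\nu_1 .
$$

Using $H^jG=z^jG-\sum_{l<j}z^{j-1-l}H^l$ and both parts of Lemma S.1, we get

$$
y'(H^j-\Pi_j)\psi=y'\Big[(z^j-\Pi_j)\Pi(z)-\sum_{l<j}z^{j-1-l}\Pi_l\Big]\beta+O(\nu_1).
$$

The matrix in brackets is diagonal and bounded, and $|z|\le C$. Again (S.6) gives (S.3). ∎

**Lemma S.4.** *With probability tending to one, the following hold for all allowed $m$ and all $i$.*

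*(a) $c\le\hat\sigma_i^2\le C$.*

*(b) $\hat\sigma_i^2=\sigma_i^2(1+\chi_i)+\vartheta_i+O(\nu_0^2)$, where $|\chi_i|\le\nu_0$, $|\vartheta_i|\le C$ and $\sum_i|\vartheta_i|\le C\bar m$.*

*(c) If $m=m_0$ and $s_{m_0}\to\infty$, then $\|P-P_0\|\to0$ and $\max_i|\hat\sigma_i-\sigma_i|\to0$.*

**Proof.** We have $\hat\sigma_i=\|M\tilde He_i\|$. The upper bound in (a) follows from (A.5), which rests only on Lemma S.1.

For (b), let $N_i$ be row $i$ of $N$. Then

$$
\frac{\|N_i\|^2}{\sigma_i^2}=1+\chi_i+\frac{2\lambda_T}T\sum_t\varepsilon_{it}(W\varepsilon_{\circ t})_i+\frac{\lambda_T^2}T\sum_t(W\varepsilon_{\circ t})_i^2 .
$$

The middle sum is centred because $w_{ii}=0$. Each of the three averages differs from its mean by a variable with $p$th absolute moment $O(T^{-p/2})$. A union bound gives $|\chi_i|\le\nu_0$ and $\|N_i\|^2=\sigma_i^2(1+\chi_i)+O(\nu_0^2)$ for all $i$.

Put $\vartheta_i=\hat\sigma_i^2-\|N_i\|^2$, which is bounded. The matrix $\Xi=N-MX=PN-M\Gamma\Phi'$ has rank at most $m+m_0$ and bounded norm. If $P_\Xi$ projects onto its row space, then

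$$
\sum_i|\vartheta_i|\le\|\Xi\|_F^2+2\|NP_\Xi\|_F\|\Xi\|_F\le C(m+m_0).
$$

This proves (b).

Next consider case (i). Since $(I-P_0)A=0$,

$$
\|(I-P_0)P\|=\|(I-P_0)H\tilde H^{-1}P\|\to0 .
$$

The loadings are bounded, so $\|\tilde He_i\|\le C$. By Lemma S.1(a), $\|P_0He_i\|\le C\nu_0$. Hence, uniformly in $i$,

$$
\hat\sigma_i\ge\|(I-P_0)M\tilde He_i\|=\|(I-P_0)He_i\|+o(1)=\sigma_i+o(1).
$$

This is the lower bound in (a). If $m=m_0$, then $P$ and $P_0$ have equal rank, so $\|P-P_0\|\to0$. The inequality above is then an equality up to $o(1)$, which proves (c).

It remains to prove the lower bound in case (ii). Let $\tilde G=(z_0-\tilde H)^{-1}$ and $u=e_i+A\tilde Ge_i$. Then $u\in\mathcal S+\mathrm{span}(e_i)$ and $\tilde Ge_i=G(z_0)u$.

Since $Ae_i\in\mathcal S$ and $\|Ae_i\|\le C$, Lemma S.1(b) gives

$$
1=|e_i'u-(Ae_i)'G(z_0)u|\le C\|u\|.
$$

Using Lemma S.1(b) again,

$$
-\mathrm{Im}\,\tilde G_{ii}=\eta_0\|G(z_0)u\|^2=-\mathrm{Im}\,\bar u'G(z_0)u\ge c\|u\|^2\ge c_1,
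$$

where $c_1>0$ does not depend on $\eta_0$.

Let $\pi_i$ be the squared norm of the projection of $e_i$ onto the eigenvectors of $\tilde H$ with eigenvalues within $d/2$ of $E_+-d$. The spectral theorem gives

$$
c_1\le-\mathrm{Im}\,\tilde G_{ii}\le\frac{\pi_i}{\eta_0}+\frac{4\eta_0}{d^2}.
$$

Fixing $\eta_0$ small enough yields $\pi_i\ge c$. These eigenvalues are at least $E_+/4$. They are also smaller than $E_+-\eta\le\mu_m$, so their eigenvectors lie in the range of $M$. Therefore $\hat\sigma_i^2\ge(E_+/4)^2\pi_i\ge c$. ∎
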